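# OPTIMAL HARVESTING BY A SINGLE MOVING POINT: AN EXAMPLE AND THE SHARP REGULARITY OF THE ROUTE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parabolic harvesting problem of Coclite and Garavello in dimension $N\ge2$, where optimal strategies are measures obtained as limits of maximizing sequences. For logistic growth, a small fishing capacity, and every $\theta\in(0,1)$, we construct a $C^{1,\theta}$ cost whose only optimal strategy is a single Dirac mass. The mass moves along a Hölder curve of exponent $(1-\theta)/(N+2)$. We then prove a matching lower bound for general growth laws and time-independent capacity constraints of any size. If the cost is $C^{1,\theta}$ in time, then on an explicit final part of the season no atom of an optimal strategy moves with a larger Hölder exponent. If $\theta=1$, sets of zero capacity are not charged at almost any time of that period.

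**Key words.** optimal control, measure-valued solutions, fish harvest, capacity, space-filling curves

**AMS subject classifications.** 35Q93, 49J20, 49N60, 28A80

## 1. Introduction.

Let $\varphi(t,x)$ be the density of a fish population in a domain $\Omega\subset\mathbb R^N$, $N\ge2$, and let $\mu_t\geq0$ be the distribution of the fishing effort at time $t$. The population evolves according to

$$
\begin{cases}\partial_t\varphi=\Delta\varphi+g(t,x,\varphi)-\varphi\mu_t, & (t,x)\in Q:=(0,T)\times\Omega,\\ \partial_\nu\varphi=0, & 0<t<T,\ x\in\partial\Omega,\\ \varphi(0,x)=\varphi_0(x), & x\in\Omega,\end{cases}\tag{1.1}
$$

with $g$ of logistic type. Writing $d\mu=d\mu_t(x)\,dt$, one wishes to maximize the net gain

$$
J=\int_{\overline Q}\varphi\,d\mu-\Psi\Big(\int_{\overline Q}c\,d\mu\Big),\tag{1.2}
$$

where $c(t,x)$ is the unit cost of the effort, under the constraint

$$
\int_{\overline\Omega}b\,d\mu_t\le1\qquad\text{for a.e. }t.\tag{1.3}
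$$

Since maximizing sequences may concentrate, optimal strategies are sought among measures. We ask how singular these measures can be.

Measure-valued strategies were introduced by Bressan and Shen [5] for the stationary problem on an interval, where optimal atoms occur at discontinuities of the cost [6]. The time-dependent problem on an interval was treated in [9], with uniqueness among small strategies. In these papers points have positive capacity. For $N\ge2$ they do not, and the stationary theory [4] is developed for *diffuse* measures, that is, measures vanishing on sets of zero capacity; see also [7].

For (1.1) with $N\ge2$, Coclite and Garavello [8] construct a semigroup of solutions when $\mu_t$ has a suitable decomposition in $L^1+H^{-1}$. They also propose the larger class in which a.e. $\mu_t$ is diffuse [8, Remark 3.2]. Their optimal strategy solves only a relaxed problem. They point out that it need not have such a decomposition [8, Remark 4.2], but give no example.

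We show that their existence theorem cannot be improved to either class, and we find how much regularity of the cost is needed to restore diffuseness. Set

$$
\alpha=\frac{1-\theta}{N+2}.\tag{1.4}
$$

* Let $g=\varphi(1-\varphi)$, $\varphi_0=1$, $\Psi(s)=s$, and let $b=1/a$ with $a>0$ small. For every $\theta\in(0,1)$ there is a cost, close to a constant in $C^{1,\theta}(\overline Q)$, whose only optimal strategy is a single boat $\mu_t=a\delta_{\gamma(t)}$, with $\gamma\in C^\alpha([0,T];\Omega)$ (Theorem 4.1).
* For general data with $b$ independent of time, let $c$ be $C^{1,\theta}$ in time. On an explicit interval $(T_0,T)$, no atom of an optimal strategy moves with a Hölder exponent larger than $\alpha$. If $\theta=1$, then $\mu_t$ is diffuse for a.e. $t$ in this interval (Theorem 5.1). One has $T_0=0$ for short seasons, and also for the logistic data above when $c\ge1/2$.

The exponent has a simple heuristic explanation. A boat that stays in a ball of radius $r$ for a time $\tau$ creates a depression in the stock with Dirichlet energy of order $\tau^2r^{-N-2}$. This energy measures the catch lost per unit time. A $C^{1,\theta}$ cost can reward timing on the scale $\tau$ by at most $\tau^{1+\theta}$, and the two quantities balance at $r=\tau^\alpha$.

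It is known that a point moving roughly enough is not negligible for the heat equation. This goes back to Graversen [13]. By the results of Le Gall [15] and of Antunović, Peres, and Vermesi [2], who use Hilbert-type curves, the critical Hölder exponent for this property is $1/N$. Fujii, Okada, and Yanagida [12] study the corresponding moving singularities. These works involve no optimization. Our results show that optimality has its own critical exponent (1.4), which is smaller than $1/N$.

The example combines a Hilbert-type construction with the classical smoothness of box splines [11]. As in [5, 9], uniqueness rests on a concavity property valid for small efforts. The lower bound adapts the monotonicity identity of Lasry and Lions [14] and the comparison with time translates used for mean field games in [17].

Section 2 fixes the assumptions and the notions of solution. In section 3 we construct the route, and in section 4 the cost that makes it optimal. Section 5 contains the lower bound.

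## 2. Admissible pairs and optimal strategies.

We work under the following assumptions.

**(A.1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with smooth boundary.

**(A.2)** $g=\varphi f(t,x,\varphi)$, where $f$ is smooth on $\overline Q\times\mathbb R$ and $f_\varphi$ is bounded and negative. Moreover, $f>0$ exactly when $\varphi<h(t,x)$, for a smooth function $h\ge h_*>0$.

**(A.3)** $\varphi_0\in L^\infty(\Omega)$ and $\varphi_0\ge\varphi_*>0$.

**(A.4)** $b\in C(\overline\Omega)$ is positive and independent of time, $c\in C(\overline Q)$, and $c\ge c_*>0$.

**(A.5)** $\Psi\in C^1(\mathbb R)$ is convex and nondecreasing, $\Psi(0)=0$, and $\Psi'(0)=1$.

Put $M=\max\{\|h\|_\infty,\|\varphi_0\|_\infty\}$. Decreasing $c_*$ if necessary, we assume $c_*<M$. A *strategy* is a nonnegative measure $\mu=\mu_t\,dt$ on $\overline Q$ satisfying (1.3). Capacity always refers to $H^1(\mathbb R^N)$.

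**DEFINITION 2.1.** *A strategy $\mu$ and a nonnegative function $\varphi\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$ form an admissible pair if $x$ is a Lebesgue point of $\varphi(t,\cdot)$, relative to $\Omega$, for $\mu$-a.e. $(t,x)$, and*

$$
\int_Q\big(\varphi\,\partial_tv-\nabla\varphi\cdot\nabla v+g(t,x,\varphi)v\big)-\int_{\overline Q}v\varphi\,d\mu+\int_\Omega v(0)\varphi_0=0\tag{2.1}
$$

*for all $v\in C^1(\overline Q)$ with $v(T)=0$. Integrals against $\mu$ use the Lebesgue values of $\varphi$. The quantity (1.2) is then denoted by $J(\mu,\varphi)$.*

The condition on Lebesgue points holds if $\varphi$ is continuous. It also holds if a.e. $\mu_t$ is diffuse, because the non-Lebesgue points of an $H^1$ function have zero capacity [1, Theorem 6.2.1]. Thus the definition includes the solutions of [8, Theorem 3.4] and the class of [8, Remark 3.2].

Let $\mathcal U$ be the set of strategies with a density $u\in L^\infty(Q)$. For $u\in\mathcal U$, standard parabolic theory gives a unique solution of (1.1). It satisfies $0<\inf\varphi\le\varphi\le M$ and has $\partial_t\varphi,D^2\varphi\in L^p$ for all $p<\infty$, away from $t=0$. Uniformly in $u\in\mathcal U$, the state is bounded in $L^2(0,T;H^1)$ and its time derivative in $L^2(0,T;(H^s)')$, $s>N/2$. Hence the states are relatively compact in $L^2(Q)$ [18, Corollary 4]. We write $J(u)$ for the gain and set $V=\sup_{\mathcal U}J$.

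**DEFINITION 2.2.** *A strategy is optimal if it is the weak-$*$ limit, as a measure on $\overline Q$, of a sequence $u_n\in\mathcal U$ with $J(u_n)\to V$.*

*Remark* 2.3. The energy estimate gives $\sup_t\|\varphi-\hat\varphi\|_{L^2(\Omega)}^2\le C\|u-\hat u\|_{L^1(Q)}$, and

$$
\int_Q\varphi u=\int_\Omega(\varphi_0-\varphi(T))+\int_Qg(t,x,\varphi).\tag{2.2}
$$

So $J$ extends continuously to integrable densities. By truncation and a cutoff near $\partial\Omega$, the class $\mathcal N$ of integrable controls used in [8] gives the same value $V$ and the same optimal strategies. The relaxed solution constructed in [8] is dominated by an optimal strategy in our sense; see [8, (4.21)]. All the conclusions of Theorem 5.1 pass to smaller measures.

For $u\in\mathcal U$, define the adjoint state $q$ by

$$
-\partial_tq=\Delta q-uq+g_\varphi(t,x,\varphi)(q-1),\qquad\partial_\nu q=0,\qquad q(T)=1,\tag{2.3}
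$$

and put $m=\varphi q$ and $w=\log\varphi$. Testing the linearized state equation with $1-q$ shows that the derivative of $u\mapsto\int_Q\varphi u$ in the direction $v$ is $\int_Qmv$. The chain rule gives

$$
\partial_tw=\Delta w+|\nabla w|^2+f-u,\tag{2.4}
$$

$$
\partial_tm=\operatorname{div}(2m\nabla w-\nabla m)-\varphi f_\varphi\,m+\varphi g_\varphi,\tag{2.5}
$$

with Neumann conditions. Here $2m\nabla w-\nabla m=q\nabla\varphi-\varphi\nabla q$. The control does not appear in (2.5), so $m$ is more regular in time than either of its factors.

## 3. A curve with a regular occupation density.

**PROPOSITION 3.1.** *Let $\theta\in(0,1)$ and let $\alpha$ be given by (1.4). There exist $\gamma\in C^\alpha([0,T];\Omega)$ and $\Lambda\in C^\theta([0,T];W^{2,\infty}(\mathbb R^N))$ such that*

$$
\int_0^tv(\gamma(s))\,ds=\int_{\mathbb R^N}v(x)\Lambda(t,x)\,dx\qquad\text{for all }t\in[0,T],\ v\in C_c(\mathbb R^N).\tag{3.1}
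$$

*Proof.* After rescaling time and applying a homothety in space, we may take $T=1$ and disregard $\Omega$. We fill a cube of dimension $d=N+2$ and project it to $\mathbb R^N$.

*Step 1: a curve in $[0,1]^d$.* Since $1/\alpha>d$, there is an integer $L$ with $R:=L^{1/\alpha-d}\ge6$. Define

$$
\tau_0=1,\qquad K_n=\big\lceil R\,\tau_nL^{n/\alpha}\big\rceil,\qquad\tau_{n+1}=\frac{\tau_n}{K_nL^d}.
$$

By induction,

$$
\tfrac12L^{-n/\alpha}\le\tau_n\le L^{-n/\alpha},\qquad3\le K_n\le R+1.\tag{3.2}
$$

Partition $[0,1]$ into intervals of length $\tau_n$, called intervals of level $n$. Each has $K_nL^d$ children. To each interval $I$ of level $n$ we assign a closed cube $S_I$ of side $L^{-n}$, starting from $[0,1]^d$, so that:

(a) the cubes of consecutive intervals of the same level intersect;

(b) each of the $L^d$ congruent subcubes of $S_I$ is assigned to exactly $K_n$ children of $I$.

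Suppose this has been done at level $n$. For consecutive intervals $I,I'$, choose an exit subcube of $S_I$ and an entry subcube of $S_{I'}$ with a common point. The first entry and the last exit are arbitrary. List the subcubes of $S_I$ in a snake order, so that neighbors in the list intersect. Walk along the list from the entry to the first element, then to the last element, and then back to the exit. Every subcube is visited between one and three times. By repeating terms, we make it occur exactly $K_n$ times. Assigning the resulting sequence to the children of $I$ gives (a) and (b).

Let $\Gamma(t)$ be the point common to the nested cubes $S_I$ with $t\in I$. By (a), $|t-s|\le\tau_n$ implies $|\Gamma(t)-\Gamma(s)|\le2\sqrt d\,L^{-n}$. Hence $\Gamma\in C^\alpha$, by (3.2). The step functions with values at the centers of the cubes of level $k$ converge uniformly to $\Gamma$. By (b), it follows that $\Gamma$ maps the normalized Lebesgue measure of $I$ to that of $S_I$.

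*Step 2: the projection.* Let $A$ be the $N\times d$ matrix with columns $\xi_j=(1,j,\dots,j^{N-1})$, $1\le j\le d$. Any $N$ of them are independent. The image under $A$ of the Lebesgue measure on $[0,1]^d$ is the box spline $B=\lambda_1*\dots*\lambda_d$, where $\lambda_j$ is the uniform probability on the segment $[0,\xi_j]$.

We recall why $B\in W^{2,\infty}$. Since $\partial_{\xi_j}\lambda_j=\delta_0-\delta_{\xi_j}$, for $i\ne j$ we have

$$
\partial_{\xi_i}\partial_{\xi_j}B=(\delta_0-\delta_{\xi_i})*(\delta_0-\delta_{\xi_j})*B_{ij},
$$

where $B_{ij}$, the convolution of the other $N$ factors, is the normalized indicator of a parallelepiped. These derivatives are therefore bounded, and so is $B$. For each $i$ the vectors $\xi_j$, $j\ne i$, span $\mathbb R^N$. Thus $\nabla\partial_{\xi_i}B$ is bounded for every $i$, and $B\in W^{2,\infty}$.

*Step 3: the occupation density.* Set $\gamma=A\Gamma$. For an interval $I$ of level $n$, the image under $\gamma$ of the Lebesgue measure on $I$ has density $\tau_nL^{nN}B(L^n(x-x_I))$ for some $x_I$. By (3.2), its $W^{2,\infty}$ norm is at most

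$$
C\tau_nL^{n(N+2)}\le C\tau_n^{1-(N+2)\alpha}=C\tau_n^\theta.
$$

Up to a null set, $[s,t]$ is the disjoint union of the maximal intervals of our partitions that it contains. There are at most $2(R+1)L^d$ of them at each level, and none if $\tau_n>t-s$. Summing a geometric series gives $\|\Lambda(t)-\Lambda(s)\|_{W^{2,\infty}}\le C(t-s)^\theta$. ∎

By (3.1), $\Lambda(0)=0$, $\Lambda$ vanishes near $\partial\Omega$, and $t\mapsto\Lambda(t,x)$ is continuous and nondecreasing for every $x$. In terms of Stieltjes measures,

$$
\delta_{\gamma(t)}\,dt=d_t\Lambda(t,x)\,dx.\tag{3.3}
$$

## 4. An optimal strategy concentrated at one moving point.

Throughout this section $\Omega$ satisfies (A.1), $T>0$ is arbitrary, and

$$
g=\varphi(1-\varphi),\qquad\varphi_0=1,\qquad\Psi(s)=s,\qquad b=1/a.\tag{4.1}
$$

The constraint (1.3) thus reads $\mu_t(\overline\Omega)\le a$.

**THEOREM 4.1.** *Let $\theta,c_0\in(0,1)$ and let $\gamma$ be the curve of Proposition 3.1. There are $a_0,C>0$ such that, for every $a\in(0,a_0]$, there is a positive cost $c$ with*

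$$
\|c-c_0\|_{C^{1,\theta}(\overline Q)}\le Ca
$$

*for which the strategy $\mu^*_t=a\delta_{\gamma(t)}$ has the following properties:*

(1) *$\mu^*$ forms an admissible pair with a continuous function $\varphi^*\ge3/4$, and $J(\mu^*,\varphi^*)=V$;*

(2) *every admissible pair satisfies*

$$
J(\mu,\varphi)\le V-\tfrac12\|\varphi-\varphi^*\|_{L^2(Q)}^2,
$$

*and $J(\mu,\varphi)<V$ if $\mu\ne\mu^*$;*

(3) *every maximizing sequence in $\mathcal U$ converges weakly-$*$ to $\mu^*$.*

*In particular, $\mu^*$ is the only optimal strategy, and $V$ is not attained by any admissible pair in which a.e. $\mu_t$ is diffuse.*

The proof has three parts.

* We solve the state and adjoint equations for $\mu^*$, and show that their product $m$ is of class $C^{1,\theta}$.
* We take $c$ equal to $m$ minus a constant, and compare $\mu^*$ with regular competitors by an exact identity.
* We extend the comparison to all admissible pairs by regularization.

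In this section the constants $C$ do not depend on $a$.

**LEMMA 4.2.** *For small $a$, problems (1.1) and (2.3) with the control $\mu^*$ have continuous solutions $\varphi^*$ and $q$, with bounded spatial gradients and Laplacians. The functions $w^*=\log\varphi^*$ and $m=\varphi^*q$ satisfy (2.4), with $u$ replaced by $\mu^*$, and (2.5). Moreover,*

$$
\|\varphi^*-1\|_{L^\infty(Q)}+\|m-1\|_{C^{1,\theta}(\overline Q)}\le Ca.\tag{4.2}
$$

*Proof.* The Neumann Laplacian is sectorial in $X=L^\infty(\Omega)$, with domain

$$
D=\Big\{y\in\bigcap_{p<\infty}W^{2,p}(\Omega):\ \Delta y\in X,\ \partial_\nu y=0\Big\}\hookrightarrow C^{1,\theta}(\overline\Omega).
$$

By maximal Hölder regularity [16, Corollary 3.1.24 and Theorem 4.3.1], the operator $\partial_t-\Delta+1$ is an isomorphism from

$$
\mathbb X=\{y\in C^{1,\theta}([0,T];X)\cap C^\theta([0,T];D):\ y(0)=\partial_ty(0)=0\}
$$

onto $\mathbb Y=\{F\in C^\theta([0,T];X):F(0)=0\}$.

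Put $\ell=a\Lambda$ and $\tilde\ell=\ell(T)-\ell$, and write

$$
\Delta_\ell y=e^\ell\Delta(e^{-\ell}y)=\Delta y-2\nabla\ell\cdot\nabla y+(|\nabla\ell|^2-\Delta\ell)y.
$$

By Proposition 3.1, the lower order coefficients are $O(a)$ in the Banach algebra $C^\theta([0,T];X)$. We look for $\varphi^*=e^{-\ell}\psi$ and $q=e^{-\tilde\ell}\chi$, where

$$
\partial_t\psi=\Delta_\ell\psi+\psi(1-e^{-\ell}\psi),\qquad\psi(0)=1,\tag{4.3}
$$

$$
-\partial_t\chi=\Delta_{\tilde\ell}\chi+(1-2\varphi^*)(\chi-e^{\tilde\ell}),\qquad\chi(T)=1,\tag{4.4}
$$

with Neumann conditions.

Since $\ell(0)=0$, the difference of the two sides of (4.3) is a smooth map of $(a,\psi-1)\in\mathbb R\times\mathbb X$ into $\mathbb Y$. It vanishes at $(0,0)$, where its derivative in the second variable is $\partial_t-\Delta+1$. The implicit function theorem gives a solution with $\|\psi-1\|_{\mathbb X}\le Ca$. In particular, $\varphi^*-1$ is $O(a)$ in $C^\theta([0,T];X)$.

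After reversing time, equation (4.4) for $y=\chi-1$ becomes

$$
(\partial_t-\Delta+1)y=\big[\Delta_{\tilde\ell}-\Delta+2(1-\varphi^*)\big]y+\Delta_{\tilde\ell}1+(1-2\varphi^*)(1-e^{\tilde\ell}).
$$

The operator in brackets has norm $O(a)$ from $\mathbb X$ to $\mathbb Y$. The remaining terms are $O(a)$ in $\mathbb Y$, because $\tilde\ell$ vanishes at the new initial time. A Neumann series gives a solution with $\|y\|_{\mathbb X}\le Ca$.

For a.e. $x$, the functions $\varphi^*(\cdot,x)$ and $q(\cdot,x)$ are continuous and of bounded variation. The chain rule for such functions and (3.3) give (1.1) and (2.3)–(2.5), with time derivatives understood as measures. The Neumann conditions hold because $\ell$ vanishes near $\partial\Omega$.

Finally,

$$
m=e^{-\ell(T)}\psi\chi,
$$

and $\ell(T)$ is independent of $t$ and is $O(a)$ in $W^{2,\infty}$. So (4.2) follows once we know that $\mathbb X\hookrightarrow C^{1,\theta}(\overline Q)$. Only the spatial Hölder continuity of $\partial_ty$ needs a proof. Comparing $\partial_ty$ with a time difference quotient of step $\tau\le T/2$, we get

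$$
|\partial_ty(t,x)-\partial_ty(t,x')|\le C\|y\|_{\mathbb X}\big(\tau^\theta+\tau^{\theta-1}|x-x'|\big).
$$

Taking $\tau$ proportional to $|x-x'|$ concludes the proof. ∎

From now on $a$ is so small that $3/4\le\varphi^*\le5/4$ and that the cost

$$
c=m-(1-c_0)
$$

is positive. For every admissible pair,

$$
J(\mu,\varphi)=\int(\varphi-m)\,d\mu+(1-c_0)\mu(\overline Q),\qquad\mu(\overline Q)\le aT=\mu^*(\overline Q).\tag{4.5}
$$

**LEMMA 4.3.** *Let $a$ be small. Suppose that $\rho$, with $\partial_t\rho,D^2\rho\in L^2(Q)$, solves*

$$
\partial_t\rho=\Delta\rho+g(\rho)-v\rho,\qquad\partial_\nu\rho=0,\qquad\rho(0)=1,
$$

*where $v\in L^\infty(Q)$ has arbitrary sign. Suppose also that $0<\inf\rho\le\rho\le1$ and $\int_\Omega(1-\rho(t))\le aT$ for all $t$. Then $z=\log(\rho/\varphi^*)$ satisfies*

$$
\int_Qz^2\le C\int_Q\big(|\nabla z|^2+(\rho-\varphi^*)^2\big),\tag{4.6}
$$

$$
\int_Q(\rho-m)v+\frac12\int_Q\big(|\nabla z|^2+(\rho-\varphi^*)^2\big)\le\int(\varphi^*-m)\,d\mu^*.\tag{4.7}
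$$

*Neither $C$ nor the bound on $a$ depends on $\rho$ or $v$.*

*Proof.* Let $y=(-z-1)^+$. Where $y>0$ we have $\rho<\varphi^*/e<1/2$. At each time this set has measure at most $2aT\le|\Omega|/2$. Poincaré's inequality therefore gives $\|y(t)\|_{L^2}\le C\|\nabla z(t)\|_{L^2}$. Since $|z|\le y+C|\rho-\varphi^*|$, we obtain (4.6).

From (2.4) and (2.5),

$$
\partial_tz=\Delta z+2\nabla w^*\cdot\nabla z+|\nabla z|^2-(\rho-\varphi^*)-(v-\mu^*),\tag{4.8}
$$

$$
\partial_tm=\operatorname{div}(2m\nabla w^*-\nabla m)+\varphi^*k,\qquad k:=1+m-2\varphi^*.
$$

Hence, in the sense of measures in time,

$$
\frac d{dt}\int_\Omega mz=\int_\Omega\big(m|\nabla z|^2-m(\rho-\varphi^*)+k\varphi^*z-mv\big)+\int m\,d\mu_t^*,
$$

$$
\frac d{dt}\int_\Omega(\rho-\varphi^*)=\int_\Omega\big((1-2\varphi^*)(\rho-\varphi^*)-(\rho-\varphi^*)^2-\rho v\big)+\int\varphi^*d\mu_t^*.
$$

Subtract, integrate in time, and use $z(0)=0$ and $m(T)=\varphi^*(T)$. With $E=\varphi^*(e^z-1-z)$, the result is

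$$
\int(\varphi^*-m)\,d\mu^*-\int_Q(\rho-m)v=\int_\Omega E(T)+\int_Q\big(m|\nabla z|^2+(\rho-\varphi^*)^2-kE\big).
$$

Since $z\le\log(4/3)$, we have $0\le E\le Cz^2$. By (4.2), $|k|\le Ca$ and $m\ge1-Ca$. Thus (4.6) yields (4.7) for small $a$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, the pair $(\mu^*,\varphi^*)$ is admissible and $c$ has the stated regularity. Write $J^*=J(\mu^*,\varphi^*)$.

*Step 1: comparison with an arbitrary admissible pair $(\mu,\varphi)$.* Let $P_\varepsilon$ be the Neumann heat semigroup, acting in the variable $x$. Testing (2.1) with $P_\varepsilon v$, we see that $P_\varepsilon\varphi$ is Lipschitz in $t$, smooth in $x$, and solves

$$
\partial_tP_\varepsilon\varphi=\Delta P_\varepsilon\varphi+P_\varepsilon g(\varphi)-P_\varepsilon(\varphi\mu_t),\qquad P_\varepsilon\varphi(0)=1.
$$

Since $g(\varphi)\le1-\varphi$, the comparison principle gives $P_\varepsilon\varphi\le1$. Hence $\varphi\le1$ and $g(\varphi)\ge0$. Integrating the equation, we obtain $\int_\Omega(1-P_\varepsilon\varphi(t))\le aT$.

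Fix $\sigma\in(0,1)$ and put $\varphi^\sigma=\sigma+(1-\sigma)\varphi$. Lemma 4.3 applies to $\rho=P_\varepsilon\varphi^\sigma$ and $v=u+e$, where

$$
u=\frac{(1-\sigma)P_\varepsilon(\varphi\mu_t)}\rho,\qquad e=\frac{g(\rho)-(1-\sigma)P_\varepsilon g(\varphi)}\rho.
$$

We pass to the limit in (4.7), first as $\varepsilon\to0$ and then as $\sigma\to0$. Clearly $\int_Q\rho u=(1-\sigma)\int\varphi\,d\mu$.

For $\varepsilon\le1$, the kernel of $P_\varepsilon$ is bounded by $C\varepsilon^{-N/2}\exp(-|x-x'|^2/(C\varepsilon))$ [10, Theorem 3.2.9]. At a Lebesgue point $x$ of $\varphi(t,\cdot)$ we therefore have

$$
P_\varepsilon\Big|\frac1{\rho(t,\cdot)}-\frac1{\varphi^\sigma(t,x)}\Big|(x)\le\sigma^{-2}P_{2\varepsilon}\big|\varphi(t,\cdot)-\varphi(t,x)\big|(x)\longrightarrow0.
$$

By the symmetry of $P_\varepsilon$ and dominated convergence, every nonnegative $\zeta\in C(\overline Q)$ satisfies

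$$
\lim_{\varepsilon\to0}\int_Q\zeta u=\int\zeta\,\frac{(1-\sigma)\varphi}{\varphi^\sigma}\,d\mu\le\int\zeta\,d\mu.\tag{4.9}
$$

The equation for $\rho$ gives $\frac d{dt}\int_\Omega\log\rho\ge-\int_\Omega u$. Using (4.9) with $\zeta=1$, we find $\int_Q|\log\varphi^\sigma|\le aT^2$ for every $\sigma$. Thus $\varphi>0$ a.e.

As $\varepsilon\to0$, the function $e$ converges boundedly and a.e. to $(1-\varphi^\sigma)(1-\varphi/\varphi^\sigma)\in[0,1]$. Since $\varphi>0$ a.e., this limit tends to zero in $L^1(Q)$ as $\sigma\to0$. Hence (4.7), (4.9) with $\zeta=m$, and (4.5) give

$$
J(\mu,\varphi)+\tfrac12\|\varphi-\varphi^*\|_{L^2(Q)}^2\le J^*.\tag{4.10}
$$

If $J(\mu,\varphi)=J^*$, then $\varphi=\varphi^*$ a.e., so the Lebesgue values of $\varphi$ agree with $\varphi^*$ $\mu$-a.e. Equation (2.1) then gives $\varphi^*\mu=\varphi^*\mu^*$, and $\mu=\mu^*$.

*Step 2: $J^*=V$.* By (4.10), $V\le J^*$. Let $\ell_n$ be the piecewise affine interpolation of $\ell$ in time with step $T/n$. Then $u_n=\partial_t\ell_n\in\mathcal U$, $u_n\overset*\rightharpoonup\mu^*$, and $\ell_n\to\ell$ in $C([0,T];W^{2,\infty})$.

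If $\varphi_n$ is the state of $u_n$, then $e^{\ell_n}\varphi_n$ is uniformly bounded and solves (4.3) with $\ell_n$ in place of $\ell$. The coefficients converge uniformly, so the energy estimate for the difference gives $e^{\ell_n}\varphi_n\to\psi$ in $C([0,T];L^2)$. Thus $\varphi_n\to\varphi^*$ in that space. The balance (2.2), which also holds for $(\mu^*,\varphi^*)$, shows that $J(u_n)\to J^*$. This proves (1) and (2).

*Step 3: maximizing sequences.* Let $u_n\in\mathcal U$ be any maximizing sequence, with states $\varphi_n$. Lemma 4.3 applies with $\rho=\varphi_n$ and $v=u_n$. By (4.5)–(4.7), $\varphi_n\to\varphi^*$ in $L^2(Q)$ and $\log(\varphi_n/\varphi^*)\to0$ in $L^2(0,T;H^1)$. Testing (4.8), we get $\int_Q\zeta u_n\to\int\zeta\,d\mu^*$ for all $\zeta\in C^1(\overline Q)$ with $\zeta(T)=0$. Since $\int_\Omega u_n(t)\le a$, this proves (3). ∎

*Remark* 4.4. Definition 3.3 of [8] uses test functions $v\in H^1(0,T;H^1)\cap L^\infty$. Such a function has a representative that is absolutely continuous in $t$ for a.e. $x$, and by (3.3) this representative is determined $\mu^*$-a.e. Stieltjes integration by parts shows that $(\mu^*,\varphi^*)$ satisfies (2.1) for these test functions too.

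## 5. A lower bound on the motion of optimal strategies.

We return to general data and assume in addition:

**(A.6)** $c\in C^{1,\theta}([0,T];C(\overline\Omega))$ for some $\theta\in[0,1]$.

No spatial derivative of $c$ is required. Let $\alpha$ be given by (1.4), and set

$$
\kappa=\min\{c_*,h_*,\varphi_*\},\qquad G=\max_{\overline Q\times[\kappa,M]}(g_\varphi)^+,\qquad T_0=\Big(T-\frac1G\log\frac M{M-c_*}\Big)^+,
$$

with $T_0=0$ if $G=0$. In all cases $T_0<T$. We measure the concentration of a strategy during a time window by

$$
\mathcal C(t,\tau,r)=\sup_{x\in\overline\Omega}\frac1\tau\int_t^{t+\tau}\mu_s(B_r(x))\,ds.
$$

**THEOREM 5.1.** *Assume (A.1)–(A.6), and let $\mu$ be an optimal strategy.*

(1) *For every compact interval $I\subset(T_0,T)$,*

$$
\lim_{\varepsilon\to0}\ \limsup_{\tau\to0}\int_I\mathcal C(t,\tau,\varepsilon\tau^\alpha)\,dt=0.
$$

(2) *If $\mu_t\ge a(t)\delta_{\gamma(t)}$ for a.e. $t$, with $a\ge0$ and $\gamma:(0,T)\to\overline\Omega$ measurable, then*

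$$
\limsup_{\tau\downarrow0}\frac{|\gamma(t+\tau)-\gamma(t)|}{\tau^\alpha}>0
$$

*at a.e. $t\in(T_0,T)$ where $a(t)>0$.*

(3) *If $\theta=1$, then $\mu_t$ is diffuse for a.e. $t\in(T_0,T)$.*

*Remark* 5.2. For the data (4.1) and $c\ge1/2$ we can take $c_*=1/2$, so that $T_0=0$. This covers Theorem 4.1 when $c_0>1/2$ and $a$ is small. Thus, for each $\theta\in(0,1)$, the exponent (1.4) is attained and cannot be increased. In (3), the class $C^{1,1}$ cannot be replaced by any $C^{1,\theta}$ with $\theta<1$. When $T_0>0$, we make no assertion about $(0,T_0)$.

The theorem follows from an estimate on the time increments of the state. We write $v^\tau(t)=v(t+\tau)$ and $D_\tau v=v^\tau-v$.

**LEMMA 5.3.** *Under the assumptions of Theorem 5.1, there are $\varphi\in L^2(0,T;H^1)$ with $\kappa\le\varphi\le M$, and a measure $\nu$ with $\kappa\mu\le\nu\le M\mu$, such that*

$$
\frac d{dt}\int_\Omega\zeta\varphi=\int_\Omega\big(\zeta g(t,x,\varphi)-\nabla\zeta\cdot\nabla\varphi\big)-\int\zeta\,d\nu_t\qquad\text{for all }\zeta\in C^1(\overline\Omega).\tag{5.1}
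$$

*Moreover, for every compact interval $I\subset(T_0,T)$ and all small $\tau$,*

$$
\int_I\|D_\tau\log\varphi\|_{H^1(\Omega)}^2\,dt\le C_I\,\tau^{1+\theta}.\tag{5.2}
$$

*Proof. Step 1: bounded controls approximating $\mu$.* We use an adapted penalization, as in [3]. Choose functions $\zeta_j$ in the unit ball of $C^2(\overline Q)$ whose span is dense in $C(\overline Q)$, and set

$$
\Pi(u)=\sum_{j\ge1}2^{-j}\langle u-\mu,\zeta_j\rangle^2.
$$

The set $\mathcal U_k=\{u\in\mathcal U:u\le k\}$ is convex and weakly-$*$ compact in $L^\infty(Q)$. By the compactness of the states, $J-\Pi$ is weakly-$*$ continuous on it. Let $u_k$ be a maximizer.

Each element of a maximizing sequence converging to $\mu$ belongs to $\mathcal U_k$ for large $k$. Hence $\liminf_k(J-\Pi)(u_k)\ge V$. It follows that $\Pi(u_k)\to0$ and $u_k\overset*\rightharpoonup\mu$.

Let $\varphi_k,q_k,m_k$ be associated with $u_k$ as in section 2. The first order condition is

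$$
\int_Q(m_k-c_k)(v-u_k)\le0\qquad\text{for all }v\in\mathcal U_k,\tag{5.3}
$$

where

$$
c_k=\Psi'\Big(\int_Qcu_k\Big)c+2\sum_j2^{-j}\langle u_k-\mu,\zeta_j\rangle\zeta_j.
$$

The factor multiplying $c$ is bounded and at least $1$, and the series tends to zero in $C^2(\overline Q)$. So $c_k$ is bounded in $C^{1,\theta}([0,T];C(\overline\Omega))$, and $\sigma_k:=\min\{c_*,\min c_k\}\to c_*$. We only consider large $k$.

*Step 2: pointwise bounds.* Taking $v=u_k\mathbf 1_{\{m_k\ge c_k\}}$ in (5.3), we get

$$
u_k=0\quad\text{a.e. on }\{\varphi_kq_k<\sigma_k\}.\tag{5.4}
$$

The function $p=1-q_k$ solves

$$
-\partial_tp-\Delta p=(g_\varphi-u_k)p+u_k,\qquad p(T)=0.
$$

Hence $p\ge0$, that is, $q_k\le1$.

Let $\kappa_k=\min\{\sigma_k,h_*,\varphi_*\}$. On $\{\varphi_k<\kappa_k\}$ we have $g\ge0$ and, by (5.4), $u_k=0$. Testing the state equation with $(\kappa_k-\varphi_k)^+$ gives $\varphi_k\ge\kappa_k$.

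Define $G_k$ like $G$, with $\kappa_k$ in place of $\kappa$, so that $G_k\to G$. Put $\bar p(t)=(1-\sigma_k/M)e^{G_k(T-t)}$. On $\{p>\bar p\}$ we have $q_k<\sigma_k/M$, so $u_k=0$ and

$$
(-\partial_t-\Delta)(p-\bar p)\le G_k(p-\bar p).
$$

Testing with $(p-\bar p)^+$ and using Gronwall's lemma gives $p\le\bar p$.

Thus $q_k$ is uniformly bounded. By the definition of $T_0$, for each $t_1\in(T_0,T)$ there is $m_0>0$ such that, for all large $k$,

$$
m_k\ge m_0\quad\text{on }[t_1,T]\times\Omega.\tag{5.5}
$$

Since $u_k\ge0$, the energy estimate for (2.3) bounds $q_k$ in $L^2(0,T;H^1)$. By (2.5), $\partial_tm_k$ is then bounded in $L^2(0,T;(H^1)')$, and

$$
\|D_\tau m_k\|_{L^2(0,T-\tau;(H^1)')}\le C\tau.\tag{5.6}
$$

*Step 3: comparison with a time translate.* We drop the index $k$, except on $c_k$. The constants below do not depend on $k$ or $\tau$. Fix $\eta\in C_c^\infty((T_0,T))$ with $0\le\eta\le1$ and $\eta=1$ on $I$. For small $\tau$, put

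$$
z=D_\tau w,\qquad y=D_\tau m.
$$

Because $b$ does not depend on time, the two controls

$$
u(t)+\eta(t)^2\big(u(t+\tau)-u(t)\big),\qquad u(t)+\eta(t-\tau)^2\big(u(t-\tau)-u(t)\big)
$$

belong to $\mathcal U_k$. Insert them in (5.3), shift time in the second inequality, and add. This gives $\int_Q\eta^2D_\tau(m-c_k)\,D_\tau u\ge0$. Therefore

$$
-\int_Q\eta^2y\,D_\tau u\le\int_Qu(t)\Big[(\eta^2D_\tau c_k)(t)-(\eta^2D_\tau c_k)(t-\tau)\Big]\le C\tau^{1+\theta},\tag{5.7}
$$

by the bound on $c_k$ and (1.3).

Write $F(t,x,w)=f(t,x,e^w)$ and $H(t,x,w)=e^wg_\varphi(t,x,e^w)$. The zero order terms in (2.5) are $-F_wm+H$. We use (2.4), (2.5), the Neumann conditions, and the algebraic identity

$$
y\,(\nabla w^\tau+\nabla w)-2D_\tau(m\nabla w)=-(m^\tau+m)\nabla z.
$$

They yield

$$
\frac d{dt}\int_\Omega yz=-\int_\Omega(m^\tau+m)|\nabla z|^2-\int_\Omega y\,D_\tau u+\int_\Omega\mathcal R,\tag{5.8}
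$$

where

$$
\mathcal R=y\,(D_\tau F-F_wz)-m^\tau z\,D_\tau F_w+z\,D_\tau H.
$$

Here $F$, $H$, and their partial derivatives are evaluated along $w$.

Since $w$ and $m$ are bounded, Taylor's formula gives $\mathcal R=\tau F_t\,y+O(z^2+\tau^2)$. The function $F_t(t,x,w)$ is bounded in $L^2(0,T;H^1)$. By (5.6), it follows that

$$
\int_Q\eta^2\mathcal R\le C\tau^2+C\int_Q\eta^2z^2,\qquad\Big|\int_Q\eta\eta'yz\Big|\le C\tau\|\eta z\|_{L^2(0,T;H^1)}.
$$

Multiply (5.8) by $\eta^2$ and integrate. Using (5.5) and (5.7), we obtain

$$
\int_Q\eta^2|\nabla z|^2\le C\tau^{1+\theta}+C\tau\|\eta z\|_{L^2(0,T;H^1)}+C\int_Q\eta^2z^2.\tag{5.9}
$$

*Step 4: absorption of the last term.* We have $D_\tau\varphi=\beta z$ with $\kappa/2\le\beta\le M$. Given $\varepsilon>0$, let $\pi$ be the $L^2$ projection onto the Neumann eigenfunctions with eigenvalue at most $\varepsilon^{-2}$. Testing the state equation with these finitely many functions and using (1.3) gives $\|\pi D_\tau\varphi(t)\|_{L^2}\le C_\varepsilon\tau$. Hence, at each time,

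$$
\frac\kappa2\|z\|_{L^2}^2\le\int_\Omega z\,\pi D_\tau\varphi+\int_\Omega(z-\pi z)D_\tau\varphi\le\big(C_\varepsilon\tau+M\varepsilon\|\nabla z\|_{L^2}\big)\|z\|_{L^2}.
$$

So $\|z\|_{L^2}\le C\varepsilon\|\nabla z\|_{L^2}+C_\varepsilon\tau$. Insert this in (5.9), fix $\varepsilon$ small, and apply Young's inequality. We obtain (5.2) for $\varphi_k$, uniformly in $k$.

Along a subsequence, $\varphi_k\to\varphi$ strongly in $L^2(Q)$ and weakly in $L^2(0,T;H^1)$, and $\varphi_ku_k\overset*\rightharpoonup\nu$. The bounds $\kappa_k\le\varphi_k\le M$ give the stated bounds on $\varphi$ and $\nu$. The state equation passes to the limit and gives (5.1), while (5.2) follows by lower semicontinuity. ∎

*Proof of Theorem 5.1.* Let $\varphi,\nu$ be given by Lemma 5.3. Put $z=D_\tau\log\varphi$, so that $D_\tau\varphi=\beta z$ with $\kappa\le\beta\le M$.

(1) We compare a given ball with a nearby ball that receives little effort. Fix an integer $n$, and let $r\le1$ satisfy $10nr\le\operatorname{diam}\Omega$. Set

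$$
\omega_r(s)=\sup_{x}\|\nabla\varphi(s)\|_{L^2(\Omega\cap B_{2r}(x))},\qquad e(t)=r^N+\frac1\tau\int_t^{t+\tau}\omega_r(s)\,ds.
$$

By absolute continuity of the integral and dominated convergence, $\omega_r\to0$ in $L^1(0,T)$ as $r\to0$. Thus $\int_Ie\to0$, uniformly for small $\tau$.

Fix $t\in I$ and $x_0\in\overline\Omega$, and let $\bar\nu=\tau^{-1}\int_t^{t+\tau}\nu_s\,ds$. By connectedness, there are points $x_1,\dots,x_n\in\overline\Omega$ with $|x_i-x_0|=5ir$. For $0\le i\le n$, take a smooth cutoff $0\le\zeta_i\le1$ supported in $B_{2r}(x_i)$, equal to $1$ on $B_r(x_i)$, and satisfying $|\nabla\zeta_i|\le C/r$. The supports are disjoint, so there is $j\ge1$ with

$$
\int\zeta_j\,d\bar\nu\le C/n.\tag{5.10}
$$

Since $N\ge2$, we have $\|\nabla\zeta_i\|_{L^2}\le C$. By (5.1), the numbers $X_i=\tau^{-1}\int_\Omega\zeta_i\beta z$ satisfy

$$
\Big|X_i+\int\zeta_i\,d\bar\nu\Big|\le Ce(t).\tag{5.11}
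$$

This holds outside a null set of times, which is independent of the cutoffs because $C^1(\overline\Omega)$ is separable.

Extend $z(t)$ to $H^1(\mathbb R^N)$ by a bounded extension operator, and let $\bar z$ be its mean on $B_{(5n+2)r}(x_0)$. With $A_i=\int_\Omega\zeta_i\beta$, Poincaré's inequality on this ball gives

$$
|\tau X_i-\bar zA_i|\le C_nr^{1+N/2}\|z(t)\|_{H^1}.
$$

Since $\partial\Omega$ is smooth, $C^{-1}r^N\le A_i\le Cr^N$ with $C$ independent of $n$. Eliminating $\bar z$ between the indices $0$ and $j$, we find

$$
|X_0|\le C|X_j|+C_n\tau^{-1}r^{1+N/2}\|z(t)\|_{H^1}.
$$

Combine this with (5.10), (5.11), and $\kappa\mu\le\nu$, and take the supremum over $x_0$:

$$
\mathcal C(t,\tau,r)\le\frac Cn+Ce(t)+C_n\tau^{-1}r^{1+N/2}\|z(t)\|_{H^1}.
$$

Integrating over $I$ and using (5.2), we obtain

$$
\int_I\mathcal C(t,\tau,r)\,dt\le\frac Cn+C\int_Ie+C_n\Big(\frac r{\tau^\alpha}\Big)^{(N+2)/2}.
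$$

Take $r=\varepsilon\tau^\alpha$, and let first $\tau\to0$, then $\varepsilon\to0$, and finally $n\to\infty$. This proves (1).

(2) By (1) and Fatou's lemma,

$$
\mathcal C_*(t):=\lim_{\varepsilon\to0}\liminf_{k\to\infty}\mathcal C(t,1/k,\varepsilon k^{-\alpha})=0\qquad\text{for a.e. }t\in(T_0,T).
$$

Let $t$ be a Lebesgue point of $a$ at which $|\gamma(t+\tau)-\gamma(t)|=o(\tau^\alpha)$. For each $\varepsilon>0$ and all small $\tau$, the set $\gamma([t,t+\tau])$ lies in $B_{\varepsilon\tau^\alpha}(\gamma(t))$. Hence $\mathcal C_*(t)\ge a(t)$. So $a(t)=0$ at almost every such $t\in(T_0,T)$.

(3) If $\theta=1$, then (5.2) gives $\partial_t\varphi\in L^2(I\times\Omega)$ for every compact $I\subset(T_0,T)$. By (5.1), for a.e. $t\in(T_0,T)$ there is a finite $C(t)$ with

$$
\Big|\int\zeta\,d\nu_t\Big|\le C(t)\|\zeta\|_{H^1(\Omega)}\qquad\text{for all }\zeta\in C^1(\overline\Omega).
$$

A compact set $K$ of zero capacity admits smooth functions $\zeta\ge\mathbf 1_K$ of arbitrarily small $H^1$ norm, so $\nu_t(K)=0$. By inner regularity $\nu_t$ is diffuse, and so is $\mu_t\le\nu_t/\kappa$. ∎
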